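# Efficiency for location problems with attraction and repulsion under an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the unconstrained location of a facility that should be close to some demand points and far from others, in a normed space of finite dimension $d$. Jourani, Michelot and Ndiaye characterized the efficient locations for a norm induced by a scalar product, and asked about other norms. We characterize weak efficiency in every normed plane, for compact demand sets: it means that two hulls meet, and it is always certified by at most three demand points. For smooth strictly convex planar norms we obtain explicit conditions, which also describe strict efficiency when the demand sets are finite. For $d\ge3$ we determine all norms for which a bounded number of demand points always certifies weak efficiency. They are the Euclidean norms and the norms whose unit ball is the product of a polygon and a cube. Among these, $d+1$ points suffice only in the Euclidean case. In particular, the $\ell_p$ norm admits a bound if and only if $d\le2$, $p=2$ or $p=\infty$.

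**Keywords** Continuous location · Weak efficiency · Attraction and repulsion · Helly-type theorems

## 1 Introduction

A plant or an airport is useful to some communities and harmful to others. This leads to a multicriteria problem in which the distances to a set $A^+$ of attracting points are minimized, while the distances to a set $A^-$ of repulsive points are maximized.

Without repulsion the criteria are convex and the theory is well developed. Durier and Michelot (1986) treat arbitrary norms, and Ward (1989) reduces convex problems to subproblems with few criteria. Planar descriptions for convex and strictly quasiconvex criteria are given by Rodríguez-Chía and Puerto (2002) and Puerto and Rodríguez-Chía (2008). Among nonconvex models, Alzorba et al. (2015) add one further criterion to a planar location problem, and Günther (2018) allows forbidden regions.

For arbitrary compact sets $A^+$ and $A^-$, the strongest results we know are those of Jourani et al. (2009). For a norm induced by a scalar product, their Theorem 4.4 describes the weakly efficient set by
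$$x\in WE(A^+,A^-)\iff \mathrm{co}(A^+)\cap\mathrm{co}(\{x\}\cup A^-)\neq\emptyset. \tag{1}$$
For other norms they obtain only necessary conditions. They identify the lack of a substitute for the two convex hulls as a major obstacle, and leave the $\ell_p$, $\ell_1$ and polyhedral cases open.

In the plane, we remove the assumption on the norm. We give substitutes for the hulls and show that three demand points always suffice to certify weak efficiency. For smooth strictly convex norms, such as $\ell_p$ with $1<p<\infty$, this yields four explicit conditions. For such norms the circles through a fixed point behave like pseudolines, so the bound of three is a relative of the Helly theorems of Goodman and Pollack (1982); see also Keszegh (2021). Our proof needs neither smoothness, nor strict convexity, nor finiteness of the demand.

In dimension $d$, formula (1) implies that $d+1$ demand points certify Euclidean weak efficiency. Without repulsion this bound holds for every norm. With repulsion and $d\ge3$, we prove that it holds for no other norm. Some finite bound exists for exactly one further family, whose unit balls are products of a polygon and a cube. For every remaining norm, even a strictly efficient point may need arbitrarily many demand points to be weakly efficient. No regularity of the norm is assumed. Bezdek et al. (2007) found a different failure of this kind, for separation by Euclidean spheres of fixed radius.

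Section 2 fixes the notation. Section 3 treats the plane and Sect. 4 the higher dimensions. Section 5 lists what remains open.

## 2 Notations, definitions and first properties

Let $(X,\gamma)$ be a real normed space of finite dimension $d$, with unit ball $K$, unit sphere $S$ and dual unit ball $K^*$. The norm is *Euclidean* if it is induced by a scalar product. A *configuration* is a pair $(A^+,A^-)$ of compact sets, not both empty. A *subconfiguration* is a configuration $(C^+,C^-)$ with $C^\pm\subset A^\pm$, and its size is $|C^+|+|C^-|$.

**Definition 2.1** A point $y\ne x$ *dominates* $x$ if $\gamma(y-a)\le\gamma(x-a)$ for all $a\in A^+$ and $\gamma(y-b)\ge\gamma(x-b)$ for all $b\in A^-$. It *strongly dominates* $x$ if all these inequalities are strict. The set $SE(A^+,A^-)$ of *strictly efficient* points consists of the points that are not dominated. The set $WE(A^+,A^-)$ of *weakly efficient* points consists of those that are not strongly dominated.

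Both sets grow when demand points are added.

**Definition 2.2** We denote by $\kappa(X)$ the least integer $k$ such that, for every configuration, $WE(A^+,A^-)$ is the union of the weakly efficient sets of the subconfigurations of size at most $k$. If there is no such integer, $\kappa(X)=\infty$.

In all proofs we translate $x$ to the origin, and we write
$$f_a(y)=\gamma(y-a)-\gamma(a),\qquad U_a=\{f_a<0\},\qquad B_a=\{f_a\le0\}.$$
Each of these balls contains, with a point $y$, all points $ty$ with $0<t\le1$. Moreover
$$0\in WE(A^+,A^-)\iff \bigcap_{a\in A^+}U_a\subset\bigcup_{b\in A^-}B_b. \tag{2}$$
In particular no point is weakly efficient if $A^+=\emptyset$.

For $q\in S$ let $J(q)=\{n\in K^*:n(q)=1\}$ and $p_q(u)=\max_{n\in J(q)}n(u)$. Then $\gamma(q+u)=1+p_q(u)+o(\gamma(u))$. If $J(q)=\{n_q\}$, we call $q$ *smooth* and $n_q$ a *regular normal*. In that case $n_q$ is an extreme point of $K^*$, and
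$$f_{-tq}(u)\to n_q(u)\quad\text{as } t\to+\infty. \tag{3}$$
Smooth points are dense in $S$. Hence the closure $M$ of the set of regular normals satisfies $\mathrm{co}(M)=K^*$.

Any extension of (1) has to change the hulls. This follows from a classical argument on bisectors (cf. Day 1947).

**Proposition 2.1** *If (1) holds for all finite configurations, then $\gamma$ is Euclidean.*

*Proof* Let $y\neq0$ and $O=\{a:\gamma(a-y)<\gamma(a+y)\}$. The point $y$ strongly dominates $-y$ whenever $A^\pm\subset\pm O$. By (1), the open sets $\pm\mathrm{co}(O)$ are disjoint, so some linear hyperplane misses both. The reflection that fixes this hyperplane and sends $y$ to $-y$ is then an isometry. Choose a scalar product invariant under the compact group of linear isometries. Since $y$ is arbitrary, all its orthogonal reflections preserve $\gamma$, so $\gamma$ is constant on its spheres. □

## 3 The case of a normed plane

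In this section $d=2$.

### 3.1 Weak efficiency for an arbitrary norm

Define
$$\mathrm{co}_0^+(A)=\Big\{c:\bigcap_{a\in A}U_a\subset U_c\Big\},\qquad \mathrm{co}_0^-(A)=\Big\{c:B_c\subset\{0\}\cup\bigcup_{b\in A}B_b\Big\},$$
and $\mathrm{co}^\pm_x(A)=x+\mathrm{co}_0^\pm(A-x)$.

**Theorem 3.1** *For any norm on the plane and any configuration, the following are equivalent:*

(i) $x\in WE(A^+,A^-)$;

(ii) *$x$ is weakly efficient for a subconfiguration of size at most three;*

(iii) $\mathrm{co}^+_x(A^+)\cap\mathrm{co}^-_x(A^-)\ne\emptyset$.

We need two facts about planar balls. The first is the classical monotonicity lemma (see Martini et al. 2001).

**Lemma 3.1** (a) *Let $p\neq0$ and $r>0$. As $e$ moves along a half of the circle $rS$ from the direction of $p$ to that of $-p$, the distance $\gamma(p-e)$ does not decrease.*

(b) *Every set $U_a\setminus B_b$ is connected.*

*Proof* (a) Let $e$ precede $e'$. If $e'$ has the direction of $-p$, use the triangle inequality. Otherwise the ray through $e$ meets $[p,e']$ at a point $w$, and $\gamma(w-e)=|\gamma(w)-r|\le\gamma(w-e')$. Hence $\gamma(p-e)\le\gamma(p-w)+\gamma(w-e')=\gamma(p-e')$.

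(b) We may assume $p=b-a\ne0$. By (a), any point of the set can be moved within the set, along a circle centred at $a$, to a point $a-rp/\gamma(p)$ with $r\ge0$. Such a point lies in the set exactly when $\gamma(b)-\gamma(p)<r<\gamma(a)$, and these values of $r$ form an interval. □

*Proof of Theorem 3.1* The implication (iii)⇒(i) follows from (2), since $0\notin U_c$.

Assume (ii). If the subconfiguration has no repulsive point, then $c=0$ lies in both hulls. If it has one repulsive point $b$, take $c=b$, since an open subset of $B_b$ lies in $U_b$. If it has two, it has one attracting point $a$, and we take $c=a$, since $B_a=\{0\}\cup\mathrm{cl}(U_a)$. This proves (iii).

It remains to show that $0$ is strongly dominated if it is so for every subconfiguration of size at most three. We may assume $A^+\ne\emptyset$.

The ray with direction $u$ meets $U_a$ if and only if $\xi(u)>0$ for all $\xi\in\partial\gamma(a)$. The set $W=\bigcup_{a\in A^+}\partial\gamma(a)$ is compact. By Carathéodory's theorem and our assumption, $0\notin\mathrm{co}(W)$. Hence one ray meets all the $U_a$, $a\in A^+$, and by convexity the opposite ray meets none. Measure angles $\theta\in(-\pi,\pi)$ from the first ray, and let $u_\theta\in S$ have angle $\theta$.

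Add the point $0$ to $A^-$, which does not affect strong dominance. Put
$$\rho^+_a(\theta)=\sup\big(\{0\}\cup\{t>0:tu_\theta\in U_a\}\big),\qquad \rho^-_b(\theta)=\max\{t\ge0:tu_\theta\in B_b\}.$$
The set $D(a,b)=\{\theta:\rho_a^+(\theta)>\rho_b^-(\theta)\}$ consists of the angles of the points of $U_a\setminus B_b$. By Lemma 3.1 and our assumption, it is a nonempty open interval for $(a,b)\in A^+\times A^-$.

The function $\rho^+$ is jointly lower semicontinuous and $\rho^-$ is jointly upper semicontinuous. Hence $\inf D(a,b)$ is upper semicontinuous and attains its maximum at some $(a_1,b_1)$. Likewise $\sup D(a,b)$ attains its minimum at some $(a_2,b_2)$.

Suppose that $\sup D(a_2,b_2)\le\theta\le\inf D(a_1,b_1)$ for some $\theta$. Exchanging the indices and reversing the orientation if necessary, assume $\rho^-_{b_2}(\theta)\le\rho^-_{b_1}(\theta)$. Since $\rho^+_{a_2}(\theta)\le\rho^-_{b_2}(\theta)$, we get $\theta\notin D(a_2,b_1)$. However, the triple $a_1,a_2,b_1$ shows that $D(a_2,b_1)$ meets $D(a_1,b_1)$. The triple $a_2,b_1,b_2$ shows that it meets $D(a_2,b_2)$. This interval therefore has points on both sides of $\theta$, a contradiction.

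So some $\theta$ lies in every $D(a,b)$. By semicontinuity there is a $t$ with $\max_b\rho^-_b(\theta)<t<\min_a\rho_a^+(\theta)$, and $tu_\theta$ strongly dominates $0$. □

### 3.2 Weak and strict efficiency for a smooth strictly convex norm

Let $\gamma$ be smooth and strictly convex. If $c_1,c_2$ are not collinear with $x$, the circles through $x$ centred at $c_1$ and $c_2$ cross at exactly one other point (see Martini et al. 2001). We call it the *mirror point* of the pair. We write $\angle(c_1,c_2)$ for the closed convex angle with vertex $x$ and sides through $c_1$ and $c_2$.

**Theorem 3.2** *For a smooth strictly convex norm on the plane, $x\in WE(A^+,A^-)$ if and only if one of the following holds, for some points $a,a_i\in A^+$ and $b,b_i\in A^-$:*

(a) $x\in\mathrm{co}(A^+)$;

(b) $a\in[x,b]$;

(c) *$a_1,a_2$ are not collinear with $x$, $b\in\angle(a_1,a_2)$, and the mirror point $x'$ of $a_1,a_2$ satisfies $\gamma(b-x')\le\gamma(b-x)$;*

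(d) *$b_1,b_2$ are not collinear with $x$, $a\in\angle(b_1,b_2)$, and the mirror point $x'$ of $b_1,b_2$ satisfies $\gamma(a-x')\ge\gamma(a-x)$.*

*If $A^+$ and $A^-$ are finite, the same list characterizes $SE(A^+,A^-)$, provided that $a\ne b$ in* (b) *and the inequalities in* (c) *and* (d) *are strict.*

*Proof* For $c\neq0$ let $n_c$ be the normal at $c/\gamma(c)$, and let $H_c=\{n_c>0\}$. By strict convexity $\rho_c^+=\rho_c^-$. This function $\rho_c$ of the direction is continuous, is positive exactly on $H_c$, and satisfies $\rho_{tc}=t\rho_c$ for $t>0$.

The map $c\mapsto n_c$ is an odd homeomorphism between the unit circles, so it preserves half-circles and betweenness. Hence finitely many balls $U_a$ have empty intersection exactly when $0$ lies in the convex hull of their centres. Also $U_a\subset B_b$ exactly when $a\in[0,b]$.

By Theorem 3.1 it remains to examine two points $c_1,c_2$ of one type together with a point $c$ of the other type. The case $c=0$ reduces to (a). If $c_1,c_2$ are linearly dependent, their closed balls are nested or meet only at $0$, and we are again reduced to (a) or (b). So let $c\ne0$, and let $c_1,c_2$ be independent, with mirror point $x'$. We treat attracting $c_i$, with the repulsive case in brackets.

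If $c\notin\angle(c_1,c_2)$, there is a $u$ with $n_{c_1}(u),n_{c_2}(u)>0>n_c(u)$. A small positive multiple of $u$ [of $-u$] strongly dominates $0$. If the inequality in (c) [in (d)] fails, then $tx'$ strongly dominates $0$ for $t$ slightly below [above] $1$.

Conversely, assume (c) [(d)]. If $c=tc_i$, the inequality gives $t\ge1$ [$t\le1$], and (b) holds. Otherwise measure angles from $x'$. The three half-planes are then intervals of length $\pi$ containing the angle $0$, with $H_c$ strictly between the other two. Since $D(a,b)\supset H_a\setminus H_b$, one of the two intervals $D$ of the triple contains a positive angle and the other a negative angle. Neither contains the angle $0$. They are therefore disjoint, and the origin is weakly efficient.

Now let the sets be finite. We claim that $0\in SE(A^+,A^-)$ if and only if $0\in WE(tA^+,A^-)$ for some $t>1$. The first part, applied to $(tA^+,A^-)$, then gives the stated list.

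We may assume $A^+\neq\emptyset$, $0\notin A^+$ and $0\in A^-$. The origin is dominated in the direction $u$ exactly when $\rho_a(u)>0$ and $\rho_a(u)\ge\rho_b(u)$ for all $a,b$. This implies $t\rho_a(u)>\rho_b(u)$ for all $t>1$, which proves one half of the claim.

Conversely, let $t_i\rho_a(u_i)>\rho_b(u_i)$ for all $a,b$, where $t_i\downarrow1$ and $u_i\to u$ in $S$. If all $\rho_a(u)$ are positive, the origin is dominated in the direction $u$. Otherwise all $\rho_b(u)$ vanish, and we show that it is dominated in the direction $u_i$ for large $i$. The inequality $\rho_a(u_i)\ge\rho_b(u_i)$ holds for large $i$ unless $\rho_a(u)=0$ and $\rho_b(u_i)>0$ infinitely often. In that case $H_a=H_b$, so $b=sa$ with $0<s<t_i$ for all $i$. Then $s\le1$, and the inequality holds again. □

## 4 The case of dimension at least three

In this section $d\ge3$. We call the norm *prismatic* if, in suitable linear coordinates, $K=P\times[-1,1]^{d-2}$ for a centrally symmetric convex polygon $P$. The $\ell_\infty$ norm is an example.

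**Theorem 4.1** *Let $X$ be a normed space of finite dimension $d\ge3$.*

(i) *If the norm is Euclidean, then $\kappa(X)=d+1$.*

(ii) *If the norm is prismatic, then $2^{d-1}+1\le\kappa(X)<\infty$.*

(iii) *In every other case $\kappa(X)=\infty$. More precisely, for each $k$ there is a finite configuration with a strictly efficient point that is not weakly efficient for any subconfiguration of size at most $k$.*

**Corollary 4.1** *In any finite dimension $d$, we have $\kappa(X)\le d+1$ if and only if $d\le2$ or the norm is Euclidean. For $1\le p\le\infty$, $\kappa(\ell_p^d)$ is finite if and only if $d\le2$ or $p\in\{2,\infty\}$.*

*Proof* Combine Theorems 3.1 and 4.1; the proof of (i) also covers $d=1$. For $d\ge3$ the $\ell_1$ norm is not prismatic, because all two-dimensional faces of its ball are triangles. □

We prove (i) and (ii) first. The proof of (iii) occupies Sects. 4.2–4.4.

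### 4.1 Euclidean and prismatic norms

*Proof of Theorem 4.1*(i) Let $0$ be weakly efficient. By (1), there are finitely many demand points $a_i,b_j$ for which the linear program
$$\min\Big\{\sum\mu_j:\ \sum\lambda_ia_i=\sum\mu_jb_j,\ \sum\lambda_i=1,\ \lambda,\mu\ge0\Big\}$$
has value at most $1$. A basic optimal solution uses at most $d+1$ points, and (1) applies to them. The vertices of a simplex with $0$ in its interior, all attracting, show that the bound is attained. □

*Proof of Theorem 4.1*(ii) Let $0\in WE(A^+,A^-)$. The set $R=\bigcap_{a\in A^+}U_a$ is defined by the inequalities $n(y)<\min_{a\in A^+}(n(a)+\gamma(a))$, one for each facet normal $n$ of $K$. So one attracting point per facet determines $R$, and we are done if $R=\emptyset$.

Otherwise $\mathrm{cl}(R)=R_1\times R_2$ contains $0$, where $R_2$ is a box and $R_1$ is a polygon whose edge normals are edge normals of $P$. It is covered by the compact set $\bigcup_{b\in A^-}B_b$. Write $B_b=P_b\times I_b$; both factors contain the origin.

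Fix a vertex $c$ of $R_2$, and consider the compact set of those $b\in A^-$ with $c\in I_b$. Their polygons $P_b$ cover $R_1$, and their boxes $I_b$ contain the box with opposite vertices $0$ and $c$. As $c$ varies, the latter boxes cover $R_2$. It therefore suffices to cover $R_1$ by a bounded number of these $P_b$. By convexity it is enough to do so for each edge of $R_1$ lying on a line $\Delta=\{n=\eta\}$, where $n$ is a unit edge normal of $P$ and $\eta>0$.

Let $\lambda$ be the least length of an edge of $P$. If $P_b$ meets $\Delta$, its radius is at least $\eta/2$. The length of a chord parallel to $\Delta$ is a concave function of its height, and the two extreme chords are edges. So $P_b\cap\Delta$ has length at least $\lambda\eta/2$.

By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, and the constant depends only on the constraint matrix. Since $0\in P_b$, the chord $P_b\cap\Delta$ has a point of norm at most $h\eta$, where $h$ depends only on $P$.

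Place a grid of mesh $\lambda\eta/2$ on $\Delta$. Each nonempty chord contains a grid point of norm at most $(h+\lambda/2)\eta$, and there are at most $4h/\lambda+3$ such grid points. Among the chords containing a given one, choose by compactness one that extends farthest in each direction. The chosen chords have the same union as all the chords. Hence $\kappa(X)<\infty$.

For the lower bound, let $c_1$ be a vertex of $P$. By continuity, choose $c_2\in\partial P$ with $\gamma(c_1+c_2)=\gamma(c_1-c_2)$. This value exceeds $1$, because $c_1$ is extreme. On the half of $\partial P$ from $c_1$ to $-c_1$ through $c_2$, take $g$ with $\gamma(g-c_1)=1$. The point $g'=g-c_1$ follows $g$ on this half.

By Lemma 3.1(a), $c_1+P$ covers the arc from $c_1$ to $g$, and $-c_1+P$ covers the arc from $g'$ to $-c_1$. So $c_2$ lies between $g$ and $g'$. Since $\gamma(g-g')=1$, the same lemma shows that $c_2+P$ covers the arc between them. The four translates $\pm c_i+P$ contain $0$, and therefore cover $P$.

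Take the attracting point $a=(0,0,1)$ and the $2^{d-1}$ repulsive points $b=(\pm c_i,\sigma,1)$, where $\sigma\in\{-1,1\}^{d-3}$. The balls $B_b$ cover $U_a$. Each $b$ lies in $\mathrm{cl}(U_a)$ and in no other repulsive ball, so no demand point can be removed. □

For the $\ell_\infty$ norm and $A^+\neq\emptyset$, the argument with boxes gives an explicit test: $0$ is weakly efficient if and only if the box $R$ is empty or each vertex of $\mathrm{cl}(R)$ lies in some $B_b$.

### 4.2 Centres of finite sets

For the rest of Sect. 4 we assume that, for some $k\ge1$:

**(H)** Every strictly efficient point of a finite configuration is weakly efficient for a subconfiguration of size at most $k$.

We must show that the norm is Euclidean or prismatic. Put $N=2k+1$. We say that $a$ *separates* $y$ and $z$ if $f_a(y)f_a(z)<0$. Given a set $Y$ of $N$ points, we say that $a$ *cuts off* $z$ if it separates $z$ from all but at most two points of $Y$.

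The next lemma adapts the usual deduction of the centerpoint theorem (Rado 1946) from Helly's theorem.

**Lemma 4.1** *Let $Y\subset U_{a_0}$ have $N$ points, and let $\rho=\frac13\min_{y\in Y}\gamma(y)$. There is a point $z\in B_{a_0}$ with $\gamma(z)\ge\rho$ that no $a\in X$ cuts off.*

We call such a point a *centre* of $Y$.

*Proof* Suppose that each $z$ in the compact set $F=\{z\in B_{a_0}:\gamma(z)\ge\rho\}$ is cut off by some $a_z$. Declare $a_z$ attracting if $f_{a_z}(z)>0$, and repulsive otherwise. All points near $z$ violate the dominance inequality of $a_z$. So finitely many of the $a_z$ prevent all points of $F$ from dominating $0$.

Add $a_0$ as an attracting point. Add also finitely many repulsive points $b\in\rho S$ whose balls $U_b$ cover $\rho S$. These balls cover $\rho K\setminus\{0\}$, and the closed balls $B_b$ miss $Y$.

The origin is strictly efficient for the resulting configuration. Yet the strict inequality of each demand point holds at all but at most two points of $Y$. For any $k$ demand points, some point of $Y$ therefore strongly dominates $0$. This contradicts (H). □

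To cut points off, we use balls with a prescribed contact. For $q\in S$, let $\Gamma_q$ be the open cone of those $y$ with $n(y)>0$ for all $n\in J(q)$. It contains $q$. For $y\in\Gamma_q$, convexity gives a unique $\ell_q(y)>0$ with $\gamma(q-\ell_q(y)y)=1$, and $\ell_q$ is continuous. Put $r=1/\ell_q(y)$ and $a(q,y)=y-rq$. Then $\gamma(a(q,y))=r$, and
$$f_{a(q,y)}(u)=r\Big[\gamma\Big(q+\frac{u-y}{r}\Big)-1\Big]. \tag{4}$$
Consequently, when $y'$ and $u$ tend to a point of $\Gamma_q$,
$$f_{a(q,y')}(u)=p_q(u-y')+o(\gamma(u-y')). \tag{5}$$

**Lemma 4.2** *Any two distinct nonzero points $y,z$ are separated by some $a$.*

*Proof* Regular normals span $X^*$ and form a symmetric set. After exchanging $y$ and $z$ if necessary, there is thus a smooth $q$ with $n_q(z)>\max(n_q(y),0)$. If $n_q(y)<0$, use (3). Otherwise take $a=a(q,y+\delta q)$ with $\delta>0$ small. Its radius satisfies $2r\ge\gamma(y+\delta q)>\delta$. By (4), $f_a(y)=|r-\delta|-r<0$ and $f_a(z)\ge n_q(z-y)-\delta>0$. □

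### 4.3 First order conditions

Fix a basis of $X^*$ made of regular normals. Call $y$ *generic* if none of them vanishes at $y$.

**Lemma 4.3** *For each generic $y$ and each $v\neq0$, there is a $\zeta\in X$ with the following properties.*

(a) *If $n$ is a regular normal with $n(y)\ne0$ and $n(v)=0$, then $n(\zeta)=0$.*

(b) *There are no $q\in S$, $s\in\mathbb R$ and $c>0$ such that $y\in\Gamma_q$ and $p_q(jv-\zeta)\ge c|j-s|$ for $j=1,\dots,N$.*

*Proof* For small $\varepsilon>0$, the set $Y_\varepsilon=\{y+\varepsilon jv:1\le j\le N\}$ lies in $U_y$ and has a centre $z_\varepsilon$. These centres are bounded and stay away from $0$. If a cluster point differed from $y$, Lemma 4.2 would give a point that cuts off some $z_\varepsilon$. So $z_\varepsilon\to y$.

Put $\eta=\gamma(z_\varepsilon-y)$. Suppose that $\eta/\varepsilon\to\infty$ and $(z_\varepsilon-y)/\eta\to u$ along a sequence. Since $y$ is generic, there is a smooth $q$ with $n_q(y)>0$ and $n_q(u)\ne0$. Let $a=a(q,y+\eta u/2)$. By (5), $f_a/\eta$ tends to $n_q(u)/2$ at $z_\varepsilon$ and to $-n_q(u)/2$ on $Y_\varepsilon$. Then $a$ cuts off $z_\varepsilon$, which is impossible. Thus $(z_\varepsilon-y)/\varepsilon$ is bounded, and we take its limit $\zeta$ along a sequence.

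If (a) fails, write $\pm n=n_q$ with $q$ smooth and $n_q(y)>0$. Then $a(q,y+\varepsilon\zeta/2)$ cuts off $z_\varepsilon$ in the same way.

If (b) fails, take $a=a(q,y+\varepsilon\zeta+\varepsilon cq/3)$. Then $f_a/\varepsilon$ tends to $-c/3$ at $z_\varepsilon$, and to $p_q(jv-\zeta)-c/3$ at $y+\varepsilon jv$. The latter limit is positive for all but at most one $j$. Again $a$ cuts off $z_\varepsilon$. □

**Proposition 4.1** *Under* (H), *$X$ is an $\ell_\infty$-sum $X_1\oplus\dots\oplus X_m$, $m\ge1$, in which each factor is smooth or has dimension at most two.*

*Proof* *Step 1.* Suppose that a hyperplane $v^\perp$ of $X^*$ is spanned by elements of $M$. We claim that no $J(q)$ contains $n,n'$ with $n(v)>0>n'(v)$.

Otherwise, after a small perturbation of $v$, we may assume that $v^\perp$ is spanned by $d-1$ regular normals. Choose a generic $y\in\Gamma_q$ at which none of them vanishes. Lemma 4.3(a) gives $\zeta=sv$ for some $s$. Then $p_q(jv-\zeta)\ge\min(n(v),-n'(v))\,|j-s|$, contrary to Lemma 4.3(b).

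*Step 2.* Let $L=\mathbb RM$, a closed cone. Suppose that a line $\mathbb Rw$, with $w$ of dual norm one, is an intersection of subspaces spanned by elements of $L$. We claim that $w$ is extreme in $K^*$.

Since $L$ spans $X^*$, the line is an intersection of hyperplanes spanned by elements of $M$. Suppose that $w=(n+n')/2$ with $n\ne n'$ in $K^*$, and choose $q\in S$ with $w(q)=1$. Then $n,n'\in J(q)$, so $n-n'\notin\mathbb Rw$. For one of the hyperplanes $v^\perp$ we thus have $n(v)=-n'(v)\ne0$, contrary to Step 1.

In particular all points of $M$ are extreme. Conversely, every extreme point of $K^*=\mathrm{co}(M)$ belongs to $M$. We obtain the following rule:

(∗) If two subspaces spanned by elements of $L$ meet in a line, that line lies in $L$.

*Step 3.* Choose a decomposition $X^*=V_1\oplus\dots\oplus V_m$ into nonzero subspaces, with $L\subset\bigcup V_i$ and $m$ maximal. We show that any summand $V$ of dimension at least three lies in $L$. The argument is von Staudt's construction (see Veblen and Young 1910). Brackets $\langle\cdot\rangle$ denote linear spans.

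Take a basis $(e_i)$ of $V$ in $L$. Join $i$ and $j$ if some $w\in L\cap V$ has coordinates with $w_iw_j\ne0$. This graph is connected, since $m$ is maximal. For such a $w$, rule (∗) applied to $\langle e_i,e_j\rangle$ and $\langle w,\,e_l:l\neq i,j\rangle$ gives $w_ie_i+w_je_j\in L$. Rescale the basis so that $e_i-e_j\in L$ along a spanning tree.

Let $\Lambda_{ij}=\{t:e_i-te_j\in L\}$. For distinct $i,j,l$ we have
$$\langle e_i-te_j,\ e_j-t'e_l\rangle\cap\langle e_i,e_l\rangle=\langle e_i-tt'e_l\rangle,$$
so $\Lambda_{ij}\Lambda_{jl}\subset\Lambda_{il}$. It follows that every $\Lambda_{ij}$ contains $1$, and then that they all equal one set $\Lambda$. This set is closed under products and under inverses of nonzero elements.

For $t,t'\in\Lambda$, the vector $w=e_1-te_2-t'e_3$ spans $\langle e_1-te_2,e_3\rangle\cap\langle e_1-t'e_3,e_2\rangle$, so it lies in $L$. Intersecting $\langle w,e_2-e_3\rangle$ with $\langle e_1,e_2\rangle$ gives $t+t'\in\Lambda$. For $t=t'=1$, intersecting $\langle w,e_1\rangle$ with $\langle e_2,e_3\rangle$ gives $-1\in\Lambda$. Thus $\Lambda$ is a closed subfield of $\mathbb R$, and $\Lambda=\mathbb R$.

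A vector $w$ with at least three nonzero coordinates, among them $w_i$ and $w_j$, spans $\langle w-w_ie_i,e_i\rangle\cap\langle w-w_je_j,e_j\rangle$. Induction on the number of nonzero coordinates gives $V\subset L$.

Finally $K^*=\mathrm{co}\bigcup_i(K^*\cap V_i)$, so $X$ is the $\ell_\infty$-sum of spaces $X_i$ with duals $V_i$. If $\dim V_i\ge3$, every unit vector of $V_i$ lies in $M$ and is extreme. Hence $X_i$ is smooth. □

**Proposition 4.2** *If $m\ge2$ in Proposition 4.1, then the norm is prismatic.*

*Proof* We first show that every factor of dimension at least two is a plane with a polygonal ball. Suppose that $X_1$ is not, and write $X=X_1\oplus Z$.

The space $X_1$ has infinitely many regular normals. Since it is smooth or planar, each of its sets $J(q)$ contains at most two of them. By compactness of its sphere, choose smooth unit vectors $y_1,\dots,y_N$ of $X_1$ with distinct normals $n_j$, all at distance less than $1$ from a unit vector $y_0\in X_1$. Let $e\in Z$ be a unit vector. The set $Y=\{(y_j,e/2)\}_{j=1}^N$ lies in $U_{(y_0,0)}$, so it has a centre $z=(z_1,z_2)\ne0$ with $\gamma(z_2)\le1$. In each of the following cases, $z$ is cut off.

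- If $\gamma(z_1)>1$, take $a=(0,te)$ with $1<t<\gamma(z_1)$. Then $f_a(z)>0$, while $f_a<0$ on $Y$.
- If $z_2=0$, take $a=(z_1,-te)$ with $\max(0,\gamma(z_1)-\frac12)<t<\gamma(z_1)$. Then $f_a(z)<0$, while $f_a>0$ on $Y$.
- Otherwise $z_2\ne0$ and $z_1=sq$, where $q$ is a unit vector of $X_1$ and $0\le s\le1$. Take $a=(q/4,\,tz_2/\gamma(z_2))$ with $t>3/4$. Then $\gamma(a)=t$ and $f_a(z)<0$. Also $\gamma(y_j-q/4)\ge1-n_j(q)/4>3/4$ unless $n_j\in J(q)$. For $t$ close to $3/4$, $f_a$ is therefore positive at all but at most two points of $Y$.

This contradiction shows that all factors are lines or polygonal planes.

It remains to exclude two polygons with at least six edges each, say in $X_1$ and $X_2$. For $i=1,2$, take an edge $[q_i^-,q_i^+]$ with midpoint $y_i$ and normal $n_i$. Let $n_i^\pm$ be the normal of the other edge at $q_i^\pm$, and put $v_i=q_i^+-q_i^-$. Then $n_i^-(v_i)<0<n_i^+(v_i)$. The two neighbouring edges are not opposite, so $n_i^\pm(q_i^\mp)>-1$ and hence $n_i^\pm(y_i)>0$.

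Put $q^\pm=(q_1^\pm,q_2^\pm,0)$ and $v=(v_1,-v_2,0)$. Choose a generic $y$ close to $(y_1,y_2,0)$, so that $y\in\Gamma_{q^+}\cap\Gamma_{q^-}$. By Lemma 4.3(a), the first two components of $\zeta$ have the form $s_1v_1$ and $s_2v_2$. Let $c=\min|n_i^\pm(v_i)|$. If $s_1+s_2\le0$, then
$$p_{q^+}(jv-\zeta)\ge c\max(0,\ j-s_1,\ -j-s_2)\ge c|j-s_1|.$$
If $s_1+s_2\ge0$, then
$$p_{q^-}(jv-\zeta)\ge c\max(0,\ s_1-j,\ j+s_2)\ge c|j-s_1|.$$
Both contradict Lemma 4.3(b). □

### 4.4 Second order conditions

Assume now that $X$ is smooth, so that $q\mapsto n_q$ maps $S$ continuously onto the dual sphere. A convex function has a second order expansion almost everywhere (Alexandrov 1939). By homogeneity, there is a dense symmetric set $T\subset S$ such that
$$\gamma(q+u)=1+n_q(u)+Q_q(u)+o(\gamma(u)^2)\qquad(q\in T),$$
where $Q_q=Q_{-q}$ is a positive semidefinite quadratic form.

For $q\in T$, define $G_q(y)=n_q(y)/\ell_q(y)$ if $n_q(y)>0$. Extend $G_q$ as an even function, and put $G_q=Q_q$ on $\ker n_q$. Then $G_q=G_{-q}$ is nonnegative and homogeneous of degree two.

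It is also continuous. Indeed, let $y_i\to w\in\ker n_q\setminus\{0\}$ with $n_q(y_i)>0$. The numbers $\ell_q(y_i)$ are bounded, and we may assume that they converge to some $\ell$. If $\ell=0$, expanding $\gamma(q-\ell_q(y_i)y_i)=1$ gives $G_q(y_i)\to Q_q(w)$. If $\ell>0$, then $G_q(y_i)\to0$, and $Q_q(w)=0$ because $[q,q-\ell w]\subset S$.

**Lemma 4.4** *Let $q'\in T$ and $q\in S$. Suppose that $n_q$ and $n_{q'}$ both vanish at $v\ne0$ and are both positive at $y$.*

(a) *If $q\in T$, then $Q_q(v)/G_q(y)=Q_{q'}(v)/G_{q'}(y)$.*

(b) *If $\gamma(q+u)\ge1+c\gamma(u)^2$ for some $c>0$ and all small $u\in\ker n_q$, then $Q_{q'}(v)>0$.*

*Proof* Put $u_\varepsilon(s,t)=y+\varepsilon sv+\varepsilon^2ty$ and $\alpha=Q_{q'}(v)/G_{q'}(y)$. By (4), uniformly for bounded $s,t,s_0,t_0$,
$$f_{a(q',u_\varepsilon(s_0,t_0))}(u_\varepsilon(s,t))=\varepsilon^2n_{q'}(y)\big[t-t_0+\alpha(s-s_0)^2\big]+o(\varepsilon^2). \tag{6}$$
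Let $z_\varepsilon$ be a centre of $Y_\varepsilon=\{u_\varepsilon(j,-\alpha j^2):1\le j\le N\}\subset U_y$. We first locate it.

The point $z_\varepsilon$ lies in the convex cone generated by $Y_\varepsilon$. Otherwise, as $Y_\varepsilon$ lies in an open half-space, some unit functional is positive at $z_\varepsilon$ and negative on $Y_\varepsilon$. By smoothness this functional is a regular normal, and (3) shows that $z_\varepsilon$ is cut off. So $z_\varepsilon$ is a positive multiple of $y+\varepsilon\sigma_\varepsilon v$, with $\sigma_\varepsilon$ bounded. Parametrize this ray by $t\mapsto u_\varepsilon(\sigma_\varepsilon(1+\varepsilon^2t),t)$, and write $z_\varepsilon=u_\varepsilon(s_\varepsilon,t_\varepsilon)$.

Fix $\delta>0$ and let $a_\pm=a(q',u_\varepsilon(0,\pm\delta))$. For small $\varepsilon$, (6) gives $f_{a_+}<0<f_{a_-}$ on $Y_\varepsilon$. Hence $z_\varepsilon\in B_{a_+}\setminus U_{a_-}$. Again by (6), the point of the ray with parameter $-\alpha\sigma_\varepsilon^2+2\delta$ lies outside $B_{a_+}$, and the point with parameter $-\alpha\sigma_\varepsilon^2-2\delta$ lies in $U_{a_-}$. So $t_\varepsilon$ lies between these two values. Since $\delta$ is arbitrary, along a sequence we have
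$$(s_\varepsilon,t_\varepsilon)\to(\bar s,-\alpha\bar s^2)$$
for some $\bar s$.

(a) Suppose that $\beta=Q_q(v)/G_q(y)>\alpha$. Take $s_0=(1-\alpha/\beta)\bar s$, and choose $t_0$ so that, for all $s$,
$$-\alpha s^2-t_0+\beta(s-s_0)^2=(\beta-\alpha)\big[(s-\bar s)^2-\tfrac19\big].$$
This expression is negative at $\bar s$ and positive at all integers but at most one. By (6) for $q$, the point $a(q,u_\varepsilon(s_0,t_0))$ cuts off $z_\varepsilon$, which is impossible. So $\beta\le\alpha$, and equality follows by symmetry.

(b) Suppose that $\alpha=0$, so that $t_\varepsilon\to0$. Take $a=a(q,u_\varepsilon(s_\varepsilon,\delta))$ with $\delta>0$ fixed. Its radius $r_\varepsilon$ tends to $1/\ell_q(y)$. By (5), $f_a(z_\varepsilon)<0$ for small $\varepsilon$. By (4) and the triangle inequality,
$$f_a(y+\varepsilon jv)\ge\varepsilon^2\big[c\gamma(v)^2(j-s_\varepsilon)^2/r_\varepsilon-\delta\gamma(y)\big].$$
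If $\delta$ is small enough, this is positive whenever $|j-s_\varepsilon|\ge1/3$. So $a$ cuts off $z_\varepsilon$, a contradiction. □

**Proposition 4.3** *A smooth norm in dimension $d\ge3$ that satisfies* (H) *is Euclidean.*

*Proof* Choose a Euclidean norm $|\cdot|\le\gamma$ with equality at some $\bar q\in S$. For $u\in\ker n_{\bar q}$ we have $\gamma(\bar q+u)\ge\sqrt{1+|u|^2}$, so Lemma 4.4(b) applies to $\bar q$. Fix $q_0\in T$ with $n_{q_0}\ne-n_{\bar q}$. Since $d\ge3$, the two kernels share a nonzero vector. Hence $Q_{q_0}$ does not vanish identically on $\ker n_{q_0}$. Its zeros there lie in a subspace $W\subset\ker n_{q_0}$ of dimension $d-2$. Put $G=G_{q_0}$.

Let $q\in T$ be such that $n_q$ does not vanish identically on $W$. Then $\ker n_q\cap\ker n_{q_0}$ has dimension $d-2$ and differs from $W$. So it contains a vector $v$ with $Q_{q_0}(v)>0$. Apply Lemma 4.4(a) to the pairs $(q,q_0)$ and $(-q,q_0)$. It gives $Q_q(v)>0$ and
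$$G=\frac{Q_{q_0}(v)}{Q_q(v)}\,G_q$$
outside the two kernels. By continuity this holds everywhere. In particular, $G$ is a quadratic form on $\ker n_q$.

Since $W\ne\{0\}$, these normals $n_q$ are dense in the dual sphere. Any two vectors $u,w$ lie in a common hyperplane, so they are limits of pairs lying in such kernels. By continuity,
$$G(u+w)+G(u-w)=2G(u)+2G(w).$$
A continuous solution of this identity is a quadratic form (Jordan and von Neumann 1935).

By the definition of $G$, we have $\gamma(q_0-y)<1$ if and only if $G(y)<n_{q_0}(y)$. This set is nonempty and bounded, so the nonnegative form $G$ is positive definite. Hence $K$ is an ellipsoid. □

*Proof of Theorem 4.1*(iii) If the conclusion fails for some $k$, then (H) holds and Proposition 4.1 applies. If $m\ge2$, the norm is prismatic by Proposition 4.2. If $m=1$, it is smooth, and hence Euclidean by Proposition 4.3. □

## 5 Conclusion

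For unconstrained weak efficiency, the question of Jourani et al. (2009) has a positive answer in every normed plane, including the $\ell_p$, $\ell_1$ and polygonal ones. The weakly efficient set is the union of those of the subproblems with at most three demand points. In higher dimensions, a reduction to subproblems of bounded size exists exactly for Euclidean and prismatic norms. For the other norms, Theorem 4.1 excludes such a reduction for strict efficiency and efficiency as well, since efficient points lie between $SE$ and $WE$. It does not exclude characterizations of a different kind.

We have not determined the exact value of $\kappa$ for prismatic norms. Constrained problems, and strict efficiency in planes whose norm is not both smooth and strictly convex, also remain to be treated.

## References

Alexandrov, A. D. (1939). Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. *Leningrad State University Annals, Mathematical Series*, *6*, 3–35.

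Alzorba, S., Günther, C., & Popovici, N. (2015). A special class of extended multicriteria location problems. *Optimization*, *64*, 1305–1320.

Bezdek, K., Lángi, Z., Naszódi, M., & Papez, P. (2007). Ball-polyhedra. *Discrete and Computational Geometry*, *38*, 201–230.

Day, M. M. (1947). Some characterizations of inner-product spaces. *Transactions of the American Mathematical Society*, *62*, 320–337.

Durier, R., & Michelot, C. (1986). Sets of efficient points in a normed space. *Journal of Mathematical Analysis and Applications*, *117*, 506–528.

Goodman, J. E., & Pollack, R. (1982). Helly-type theorems for pseudoline arrangements in $P^2$. *Journal of Combinatorial Theory, Series A*, *32*, 1–19.

Günther, C. (2018). Pareto efficient solutions in multi-objective optimization involving forbidden regions. *Investigación Operacional*, *39*, 353–390.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, *49*, 263–265.

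Jordan, P., & von Neumann, J. (1935). On inner products in linear, metric spaces. *Annals of Mathematics*, *36*, 719–723.

Jourani, A., Michelot, C., & Ndiaye, M. (2009). Efficiency for continuous facility location problems with attraction and repulsion. *Annals of Operations Research*, *167*, 43–60.

Keszegh, B. (2021). Discrete Helly-type theorems for pseudohalfplanes. arXiv:2103.11142.

Martini, H., Swanepoel, K. J., & Weiss, G. (2001). The geometry of Minkowski spaces – a survey. Part I. *Expositiones Mathematicae*, *19*, 97–142.

Puerto, J., & Rodríguez-Chía, A. M. (2008). Quasiconvex constrained multicriteria continuous location problems: structure of nondominated solution sets. *Computers and Operations Research*, *35*, 750–765.

Rado, R. (1946). A theorem on general measure. *Journal of the London Mathematical Society*, *21*, 291–300.

Rodríguez-Chía, A. M., & Puerto, J. (2002). Geometrical description of the weakly efficient solution set for multicriteria location problems. *Annals of Operations Research*, *111*, 181–196.

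Veblen, O., & Young, J. W. (1910). *Projective geometry*, Vol. I. Boston: Ginn.

Ward, J. (1989). Structure of efficient sets for convex objectives. *Mathematics of Operations Research*, *14*, 249–257.
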